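# Block Prices for Inventory Routing: An Approximation Scheme for Planar Networks with a Bounded Number of Tanks per Truckload

Claude

*Autonomous unpublished manuscript*

Adelman (2003) bounded the long-run average cost of deterministic inventory routing by means of a linear value function, and asked what stronger functional forms could achieve. We answer this question for traveling salesman costs on planar road networks, on networks of bounded treewidth, and in Euclidean space of fixed dimension. For every $\epsilon>0$, a sum of functions of at most $k(\epsilon)$ inventories each gives a lower bound whose error is at most $\epsilon$ times the cost of direct shipment. The number $k(\epsilon)$ does not depend on the number of customers, their consumption rates, or the capacities. We also construct a randomized operating policy whose expected cost matches the bound to the same accuracy. For fixed $\epsilon$, both are computed in time polynomial in the input size and in the largest tank size, measured in truckloads. When every tank holds at least a fixed fraction of a truckload, this is a $(1+\epsilon)$-approximation against all dynamic policies. For general metrics, no such scheme exists unless P = NP.

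(*Inventory Routing; Approximate Dynamic Programming; Transfer Prices; Approximation Schemes*)

## 1. Introduction

We begin with the model and an example on which linear prices fail at every size. We then state our results and relate them to earlier work.

### 1.1. System Description

We use the model of Adelman (2003) with routing costs. Each item $i\in\mathbf I$ is a customer at distance $r_i>0$ from a depot. It has a tank of size $\overline S_i$ and consumes product at rate $\lambda_i>0$. Items may share a location.

A *dispatch* is a vector $d$ with $0\le d_i\le\overline S_i$ and $\sum_i d_i\le\overline D$. It is completed instantly. Its cost $C(d)$ is the length of a shortest tour through the depot and the items with $d_i>0$.

A *schedule* is a sequence of timed dispatches, finitely many in any bounded interval, that keeps each inventory $s_i$ in $[0,\overline S_i]$. Dispatches may be simultaneous. Its *cost rate* is the upper limit of cost per unit time, and $g^*$ is the infimum of this rate over all schedules.

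Let $c_i=2r_i$. Serving each item by itself has cost rate
$$\Delta=\sum_{i\in\mathbf I}\frac{c_i\lambda_i}{\min\{\overline S_i,\overline D\}}\ \ge\ g^*.$$
Adelman's lower bound on $g^*$ is the value of
$$\text{(D)}\qquad \max\Big\{\sum_i\lambda_iV_i:\ \sum_iV_id_i\le C(d)\ \text{ for every dispatch } d\Big\}.$$
He derived (D) from a linear approximation of the bias function. He suggested that richer approximations would tighten the bound and might lead to an algorithm for the control problem.

### 1.2. Motivating Example

**Example 1.** A road of length $5/2$ leads from the depot to a junction, where $m$ spurs of length 1 begin. Let $m$ be a multiple of 10. Each spur has a near customer at its midpoint with a tank of size 2, and a far customer at its end with a tank of size 3. All consumption rates are 1, and $\overline D=20$. (The tanks and rates on a spur are those of Adelman's Example 2.)

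The value of (D) is $4m/3$, whereas $g^*=3m/2$ (§7). Linear prices cannot detect that a two-day rhythm and a three-day rhythm clash on each spur. They do price the shared road correctly, because it carries many interchangeable loads.

We will show that every planar instance has this character, approximately. Timing matters within small groups of customers, and the groups interact only through average flows.

### 1.3. Block Prices

Suppose that management lets a small *block* $G\subseteq\mathbf I$ pay the dispatcher a joint amount $\pi_G(d_G)$, where $d_G$ is the restriction of $d$ to $G$.

**Definition 1.** A *block price system of order $k$* is a finite list of blocks $G$ with $|G|\le k$. Blocks may overlap or repeat. Each has a bounded function $\pi_G$ with $\pi_G(0)=0$ and a number $g_G$, subject to two conditions.

* **(B1)** Every dispatch satisfies $\sum_G\pi_G(d_G)\le C(d)$.
* **(B2)** There is a constant $\beta_G$ such that every schedule of finite duration $t$ for the items of $G$ alone, from any initial inventories, collects at least $g_Gt-\beta_G$ under $\pi_G$.

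The *value* of the system is $\underline g=\sum_Gg_G$.

Program (D) corresponds to singleton blocks with linear payments.

**Proposition 1.** *Every block price system has $\underline g\le g^*$. Moreover, there is a bounded function $h(s)=\sum_Gh_G(s_G)$ with*
$$h(s)-h(s+d-\lambda\tau)\le C(d)-\underline g\,\tau\tag{1}$$
*whenever it is feasible, in state $s$, to dispatch $d$ and then wait $\tau$ time units.*

*Proof.* The first claim follows by summing (B2) over blocks and applying (B1).

Let $h_G(s_G)$ be the infimum, over finite schedules for $G$ starting at $s_G$, of the payments minus $g_G$ times the duration. Then $-\beta_G\le h_G\le0$. Prefixing one dispatch and one wait to a schedule gives
$$h_G(s_G)\le\pi_G(d_G)-g_G\tau+h_G(s_G+d_G-\lambda_G\tau).$$
Now sum over $G$ and use (B1). □

Inequality (1) is constraint (32) of Adelman's infinite linear program. A block price system therefore gives a feasible bias approximation in which each term involves at most $k$ inventories.

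Our hypothesis concerns the class of networks.

**Assumption 1.** For each $\delta\in(0,1)$ there are a number $w(\delta)$ and a polynomial-time algorithm that does the following. Given a network in the class and a radius $R$, it maps the depot and the locations within distance $R$ of it to vertices of an edge-weighted graph $H$ of treewidth at most $w(\delta)$, so that for all these points
$$\operatorname{dist}(x,y)\le\operatorname{dist}_H(x,y)\le\operatorname{dist}(x,y)+\delta R.$$

We verify in §3.1 that this holds for undirected planar graphs, for graphs of bounded treewidth, and for Euclidean space of fixed dimension.

**Theorem 1.** *Fix $\epsilon>0$ and a class of networks satisfying Assumption 1. There are an integer $k$ and an algorithm that, for any instance on such a network, computes*

*(a) a block price system of order $k$, with value $\underline g$, and*

*(b) a randomized policy that is always feasible and has expected cost rate at most $\underline g+\epsilon\Delta$.*

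*In particular, $\underline g\le g^*\le\underline g+\epsilon\Delta$. The running time, and the policy's computing time per dispatch, are polynomial in the input size and $\max_i\overline S_i/\overline D$.*

**Corollary 1.** *Fix also $K\ge1$. For instances with $\overline S_i\ge\overline D/K$ for all $i$, and more generally for those with $\Delta\le Kg^*$, Theorem 1 holds with $\epsilon g^*$ in place of $\epsilon\Delta$.*

*Proof.* The prices $V_i=c_i/\overline D$ are feasible for (D). Hence the tank condition gives $g^*\ge\sum_ic_i\lambda_i/\overline D\ge\Delta/K$. Apply Theorem 1 with accuracy $\epsilon/K$. □

This is the regime reported for industrial gases. In Adelman's data a truck usually accommodates one to four customers, and $\Delta\le1.61\,g^*$ on all eleven instances in his Table 1. Some restriction on the network is necessary.

**Theorem 2.** *For general metrics, there is an $\epsilon_0>0$ such that approximating $g^*$ within a factor $1+\epsilon_0$ is NP-hard. This holds even with equal consumption rates and all tanks of size $\overline D/3$.*

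Theorem 1 has three limitations. Its constants are far too large for direct use. Its policy is built from a primal solution, and we make no claim about the myopic policy that is greedy for $h$. Finally, it gives no relative guarantee when $\Delta/g^*$ is unbounded.

### 1.4. Literature Review

**1.4.1. Inventory Routing.** Anily and Federgruen (1990) and Chan et al. (1998) analyze partition policies asymptotically, in models with holding costs. Bosman et al. (2018) study a discrete-time problem with turnover times and no vehicle capacity. They obtain ratios of 2 on trees and $O(\log|\mathbf I|)$ in general metrics. Segev (2025) gives an approximation scheme against dynamic policies for classical joint replenishment, which involves no routing. To our knowledge, Corollary 1 is the first approximation scheme for Adelman's problem, even in the Euclidean plane.

**1.4.2. Approximate Dynamic Programming.** Adelman and Klabjan (2005) prove strong duality for a generalization of the problem. Klabjan and Adelman (2007) and Adelman and Klabjan (2012) develop convergent methods based on ridge functions, without a polynomial bound on the size of the approximation. Kleywegt et al. (2004) build heuristic value functions for stochastic inventory routing from small customer subsets. Definition 1 is a Lagrangian decomposition of the kind studied by Adelman and Mersereau (2008). Our contribution is to prove that blocks of bounded size suffice.

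**1.4.3. Approximation Schemes for Routing.** For one-time deliveries with bounded vehicle capacity, approximation schemes are due to Haimovich and Rinnooy Kan (1985) in the plane, and to Becker et al. (2019) and Cohen-Addad et al. (2020) in planar graphs. We borrow tour partitioning from the first of these papers. We also use randomly shifted rings (Adamaszek et al. 2010, Becker et al. 2019), the embedding of Fox-Epstein et al. (2019), and the idea of describing a tour by its boundary crossings (Arora 1998).

The additional difficulty here is time. Customers on widely different time scales share trucks, so the traffic across a boundary is an infinite timetable. We replace that timetable by a vector of rates.

## 2. Single-Block Analysis

### 2.1. Normalization and Parcels

Scale quantities so that $\overline D=1$. Replace each item with $\overline S_i>1$ by $\lceil\overline S_i\rceil$ items at the same location, dividing its tank and its consumption equally.

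Schedules pass to the new instance by dividing deliveries equally, and back by adding them, with no change in cost. Block price systems pass back by composing with equal division, with no increase in order. The value of $\Delta$ at most doubles. This step is the only reason that $\max_i\overline S_i/\overline D$ enters the running time.

From now on $\overline S_i\le1$. Define the *frequency* $f_i=\lambda_i/\overline S_i$, so that $\Delta=\sum_ic_if_i$. Take $\epsilon\le1/8$ to be a power of two, and set
$$N=\epsilon^{-4},\qquad \kappa=N/\epsilon,\qquad L=\kappa/\epsilon,\qquad M=2\kappa^3 .$$

A *parcel* for item $i$ has size $u_i=\overline S_i/N$. A *route* is a nonzero vector $a\in\mathbb Z_+^{\mathbf I}$ of parcel counts with
$$|a|:=\sum_ia_i\le\kappa\qquad\text{and}\qquad\sum_ia_iu_i\le1+\epsilon .$$
Its tour cost is $C(a)$. Shipping its parcels one at a time would cost $c(a)=\sum_ia_ic_i$.

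For a dispatch $d$, let $\tilde a(d)$ be the random vector obtained by rounding each $d_i/u_i$ up or down, independently and without bias.

### 2.2. Plans

Let $\phi$ be a power of two and $B$ a positive integer. Consider a block $G$ with
$$f_i\ge2^{-B}\phi\quad\forall i\in G,\qquad \sum_{i\in G}f_i^2<\phi^2 .\tag{2}$$
Then $|G|\le4^B$ and $\sum_{i\in G}f_i<2^B\phi$.

Give $G$ *slots* of length $\ell_G=\epsilon/\phi$ and *epochs* of length $T_G=2^B/(\epsilon\phi)$. Both lengths are powers of two, and
$$f_i\ell_G<\epsilon,\qquad f_iT_G\ge1/\epsilon\qquad\forall i\in G.\tag{3}$$

A *drop* is a route supported on $G$. A *plan* assigns a multiset of drops to each slot of an epoch so that, for each $i\in G$,

* **(P1)** any $m$ consecutive slots contain at least $N(f_im\ell_G-1)-1$ parcels for $i$, and
* **(P2)** the epoch contains at most $2Nf_iT_G$ parcels for $i$.

A plan has at most $P=2N4^B/\epsilon$ parcels, so the number of plans is bounded in terms of $\epsilon$ and $B$. Let $n_p(b)$ be the number of copies of drop $b$ in plan $p$.

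Given real prices $V_G(b)$ on drops, let $\widehat V_G(x)$ be the least total price of drops summing to $x\in\mathbb Z_+^G$. Define
$$\pi_G(d_G)=\mathbb E\,\widehat V_G(\tilde a(d)_G).\tag{4}$$

**Lemma 1.** *Plans exist. If $\sum_bn_p(b)V_G(b)\ge g_GT_G$ for every plan $p$, then $\pi_G$ and $g_G$ satisfy (B2).*

*Proof.* Take any schedule for $G$, and let the $\xi_i$ be independent and uniform on $[0,1)$. When the cumulative delivery to $i$ is $y_i$, count $\lfloor y_i/u_i+\xi_i\rfloor$ parcels as delivered. The parcel vector of each dispatch $d$ then has the distribution of $\tilde a(d)_G$. Split it into drops of least total price.

In an interval of length $t$, the delivery to $i$ differs from $\lambda_it$ by at most $\overline S_i$. Its parcel count therefore differs from $Nf_it$ by at most $N+1$. By (3), each complete epoch yields a plan, and so collects at least $g_GT_G$. The last, incomplete epoch has at most $P$ parcels and collects a bounded amount. Taking expectations gives (B2). □

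### 2.3. Outline of the Multi-Block Analysis

In §3 we choose blocks at random and collect them into much larger *zones*. A given route is unlikely to meet two blocks of one zone. In §4 we strengthen Adelman's program by requiring each block to receive a mixture of plans, and we obtain block prices from the dual.

In §5 each block samples its plans independently, which produces fragments of tours. Fragments that cross a zone's boundary in the same way are interchangeable. Almost all of them can therefore be joined into complete tours on time.

## 3. Choosing the Blocks

### 3.1. Networks

Assumption 1 is immediate for bounded treewidth.

For planar graphs we use the following theorem of Fox-Epstein et al. (2019). Given an edge-weighted planar graph of diameter $D$ and $\eta>0$, one can compute in polynomial time an embedding into a graph of treewidth $\eta^{-O(1)}$ that decreases no distance and increases none by more than $\eta D$.

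Apply this theorem with $\eta=\delta/4$ to the subgraph induced by the vertices within $2R$ of the depot. That subgraph has diameter at most $4R$ and contains all shortest paths between points within $R$ of the depot.

In Euclidean space, choose a maximal $(\delta R/4)$-separated subset of the points. Its size is bounded in terms of $\delta$ and the dimension. Form a complete graph on it, and attach every other point to a nearest chosen point. Irrational distances can be rounded up to the precision needed.

### 3.2. Rings and Regions

Choose $\sigma$ uniformly from $\{0,\dots,L-1\}$. The radii $2^{\sigma+mL}$, $m\in\mathbb Z$, divide the items into *rings*. Fix a ring, whose items satisfy $2^{-L}R\le r_i<R$. Its total frequency $F$ and its direct shipment cost $\Delta_R$ satisfy
$$\Delta_R\ge2^{1-L}RF.\tag{5}$$

Apply Assumption 1 with $\delta=\epsilon2^{-L}/N$, and compute a tree decomposition of $H$ of width at most $w=w(\delta)$ (Bodlaender 1996). By duplicating bags, make the tree have maximum degree three. In the same way, give each item and the depot a separate leaf whose bag contains its location.

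Next give each tree node its own copies of the vertices in its bag. Join copies at the same node by edges whose lengths are their distances in $H$. Join copies of the same vertex at adjacent nodes by edges of length zero. Distances are unchanged, and we keep the name $H$ for the new graph. Each item, and the depot, sits at the copy in its own leaf.

We identify a set $X$ of tree nodes with the vertices and items that it contains. Its *norm* is
$$\|X\|=\Big(\sum_{i\in X}f_i^2\Big)^{1/2}.$$
Using squared frequencies will keep our errors from growing with the number of time scales.

**Lemma 2.** *One can compute a hierarchy of node sets, called regions, with the following properties.*

*(a) The top region consists of all nodes except the depot's leaf. Each region with more than one node is split into at most seven subregions.*

*(b) At most $3(w+1)$ edges of $H$ leave any region.*

*(c) The norms of the regions that are split sum to at most $3.42F$.*

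*Proof.* We maintain that each region to be split is a subtree with at most two tree edges leaving it. Let $x$ and $y$ be the inner ends of these edges, chosen arbitrarily in the region if there are fewer than two. Let $z$ be a centroid for the weights $f_i^2$, so that deleting $z$ leaves components of at most half the weight. Let $z'$ be the median of $x,y,z$.

Split the region into $\{z\}$, $\{z'\}$, and the at most five components that remain when these nodes are deleted. Since $z'$ separates $x,y,z$ from one another, at most two tree edges leave each component. At most three leave a single node, and each tree edge carries at most $w+1$ edges of $H$. This proves (a) and (b).

The split regions containing item $i$, listed from the smallest upward, have norms at least $f_i,\sqrt2f_i,2f_i,\dots$. Hence, summing over split regions,
$$\sum_X\|X\|=\sum_if_i^2\sum_{X\ni i}\frac1{\|X\|}\le\frac{F}{1-2^{-1/2}}\le3.42F.\qquad\square$$

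### 3.3. Bands, Blocks, and Zones

Let $B_0$ be the constant fixed in (8) below, which depends only on $\epsilon$ and $w$. Choose $B$ uniformly from $\{B_0,2B_0,4B_0,\dots,2^{M-1}B_0\}$, and then $\sigma'$ uniformly from $\{0,\dots,B-1\}$. We call $\omega=(\sigma,B,\sigma')$ a *layout*. The number of layouts is a constant.

Let $\phi_i$ be the least number of the form $2^{\sigma'+mB}$, $m\in\mathbb Z$, that exceeds $f_i$. The items of a ring with the same $\phi_i$ form a *band*. A band with larger $\phi$ is *faster*.

* The *block* of $i$ consists of the items of its band in the largest region that contains $i$ and has norm below $\phi_i$.
* The *zone* of $i$ is the pair $(\phi_i,X)$, where $X$ is the largest region that contains $i$ and has norm below $8^B\phi_i$.

The blocks partition the items and satisfy (2). Items in the same block have the same zone.

**Lemma 3.** *In each ring, the sum of $\phi$ over all zones $(\phi,X)$ in which $X$ is not the top region is at most $48\cdot8^{-B}F$.*

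*Proof.* If $X'$ is the region that was split to create $X$, then $8^B\phi\le\|X'\|$. For fixed $X$, the values of $\phi$ are distinct powers of two, so they sum to at most $2\cdot8^{-B}\|X'\|$. Each $X'$ has at most seven subregions. Apply Lemma 2(c). □

Take distinct items $i,j$ in one ring. Let $\nu$ be the norm of the smallest region containing both, and let $\phi=\min\{\phi_i,\phi_j\}$. The items *conflict* if $\phi\le\nu<8^B\phi$. A route is *admissible* if its items lie in one ring and no two of them conflict. Every drop is admissible.

**Lemma 4.** *Let $i$ and $j$ lie on an admissible route, with $\phi_i\ge\phi_j$. If $i$ lies in the region of the zone of $j$, then $i$ and $j$ belong to the same block.*

*Proof.* For $i\ne j$, the hypothesis gives $\nu<8^B\phi_j$. Since there is no conflict, $\nu<\phi_j$. Then $f_i\le\nu<\phi_j$, so $\phi_i=\phi_j$. Both items lie in a region of norm below this common value. □

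Restricting attention to admissible routes loses little. Write $v(d)=\sum_ic_id_i/\overline S_i$.

**Lemma 5.** *For every dispatch $d$, the vector $\tilde a(d)$ can be split into admissible routes whose expected total cost, over the rounding and the layout, is at most*
$$(1+4\epsilon)C(d)+3\epsilon v(d).$$

*Proof.* **Step 1: Loads.** The rounded load $W=\sum_i\tilde a_iu_i$ has mean at most 1 and variance at most $\sum_iu_id_i\le\epsilon^4$. If $W\le1+\epsilon$, use one truck.

Otherwise, pack the parcels greedily into trucks of size $1+\epsilon$. Every truck but the last carries more than 1, so at most $\lceil W\rceil\le1+(W-1)/\epsilon$ trucks are used. The expected number of trucks is thus at most $1+\epsilon$, and each costs at most $C(d)$.

**Step 2: Parcel counts.** Order each truck's parcels along its tour. Return to the depot after every $\kappa$th parcel, starting from a uniformly random offset. A return after a parcel for $i$ adds at most $c_i$. Since $\mathbb E\,c(\tilde a)/\kappa=\epsilon v(d)$, we obtain routes of expected total cost at most $(1+\epsilon)C(d)+\epsilon v(d)$.

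**Step 3: Rings.** Fix one of these routes $a$, and let $r$ be the largest radius on it. Ship singly each parcel outside its outermost ring. A parcel for $i$ is affected with probability at most
$$\frac{1+\log_2(r/r_i)}{L}\le\frac{2r}{r_iL}.$$
The expected extra cost is at most $4\kappa r/L\le2\epsilon C(a)$.

**Step 4: Conflicts.** Fix $\sigma$ and two remaining items with $f_j\le f_i$. Put $y=\lfloor\log_2\nu\rfloor-\lfloor\log_2f_j\rfloor\ge0$. Given $B$, the integer $\log_2\phi_j-\lfloor\log_2f_j\rfloor$ is uniform on $\{1,\dots,B\}$.

A conflict requires this integer to be at most $y$, and it also requires $y<4B$. Its probability is therefore at most
$$\frac1M\sum_{B>y/4}\min\{1,y/B\}\le\frac4M,$$
because the possible values of $B$ double.

So some pair conflicts with probability at most $2\kappa^2/M=1/\kappa$. In that event, ship all remaining parcels singly. The expected extra cost is at most $c(a)/\kappa$.

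The expected total is at most $(1+2\epsilon)[(1+\epsilon)C(d)+\epsilon v(d)]+\epsilon v(d)$, which implies the stated bound. □

## 4. Math-Programming Relaxation

### 4.1. Primal and Dual Models

Fix a layout $\omega$. Let $Z_a$ be the rate at which the admissible route $a$ is used, and let $y_{G,p}$ be the fraction of epochs in which block $G$ follows plan $p$:
$$
\begin{aligned}
(\mathrm P_\omega)\qquad \min\ &\sum_aC(a)Z_a\\
&\sum_{a:\,a_G=b}Z_a=\frac1{T_G}\sum_pn_p(b)\,y_{G,p}&&\forall\text{ blocks }G\text{ and drops }b\text{ of }G,\\
&\sum_py_{G,p}=1&&\forall\text{ blocks }G,\\
&Z,y\ge0 .
\end{aligned}
$$
This program is feasible because plans exist and drops are admissible. Let $z_\omega$ be its value. Its dual is
$$
\begin{aligned}
(\mathrm D_\omega)\qquad \max\ &\sum_Gg_G\\
&\sum_{G:\,a_G\ne0}V_G(a_G)\le C(a)&&\forall\text{ admissible }a,\\
&g_GT_G\le\sum_bn_p(b)V_G(b)&&\forall\text{ blocks }G\text{ and plans }p\text{ of }G.
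\end{aligned}
$$
There are at most $(|\mathbf I|+1)^\kappa$ routes and boundedly many plans per block. Both programs can therefore be written down and solved in polynomial time.

### 4.2. The Lower Bound

**Proposition 2.** *One can compute a block price system, of order bounded in terms of $\epsilon$ and $w$, with value*
$$\underline g=\frac{\mathbb E_\omega z_\omega-3\epsilon\Delta}{1+4\epsilon}.\tag{6}$$

*Proof.* Solve each $(\mathrm D_\omega)$ and define $\pi^\omega_G$ by (4). Lemma 1 gives (B2).

If $\tilde a=\sum_ma^m$ is a splitting into admissible routes, then each nonzero $a^m_G$ is a drop. Dual feasibility gives
$$\sum_G\widehat V_G(\tilde a_G)\le\sum_m\ \sum_{G:\,a^m_G\ne0}V_G(a_G^m)\le\sum_mC(a^m).$$
By Lemma 5, every dispatch satisfies
$$\mathbb E_\omega\sum_G\pi^\omega_G(d_G)-3\epsilon v(d)\le(1+4\epsilon)C(d).$$

Take the blocks of all layouts, and multiply their payments and rates by $\Pr(\omega)/(1+4\epsilon)$. Add a singleton block for each item $i$, with linear price $V_i=-3\epsilon c_i/((1+4\epsilon)\overline S_i)$ and rate $V_i\lambda_i$.

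These singletons satisfy (B2), because delivery exceeds consumption by at most $\overline S_i$. The last display is (B1), and the rates sum to (6). □

## 5. The Operating Policy

**Proposition 3.** *For every layout $\omega$, an optimal solution of $(\mathrm P_\omega)$ yields a randomized policy that is always feasible and has expected cost rate at most*
$$(1+3\epsilon)(z_\omega+4\epsilon\Delta).$$

The proof occupies this section. We work with the truck and all tanks enlarged by the factor $1+3\epsilon$. Dividing all times and quantities by this factor restores the original capacities, preserves the consumption rates, and multiplies the cost rate by $1+3\epsilon$.

Rings are served independently, so fix one. Sums over routes now refer to this ring. By (P2),
$$\sum_a|a|\,Z_a\le2NF.\tag{7}$$

### 5.1. Cutting Routes into Pieces

For each admissible route $a$, fix a closed walk $W_a$ in $H$. It starts at the depot and visits the items in the order of an optimal tour, along simple shortest paths. Its length is at most $C(a)+2|a|\delta R$, and all its vertices are within $5R$ of the depot.

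A *pass* through a region is a maximal subwalk inside that region. Each pass begins and ends at endpoints of edges leaving the region. By Lemma 2(b), the walk makes at most
$$J=3(w+1)(\kappa+1)$$
passes through any region.

Say that $a$ *touches* the zones of its items. By Lemma 4, the items of $a$ with a given zone all belong to one block. The same lemma shows that if the region of one touched zone lies inside that of another, then the inner zone is strictly slower. In particular, distinct touched zones have distinct regions.

Designate a fastest touched zone as the *root*. The *parent* of any other touched zone is the nonroot touched zone with the smallest region strictly containing its region. If there is none, its parent is the root. This tree has three properties.

1. Children of the same parent have disjoint regions.
2. A child is no faster than its parent. It is strictly slower unless the parent is the root.
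3. The items of $a$ with a given zone lie outside the regions of that zone's children.

Property 3 follows from Lemma 4. It also shows that a nonroot zone never has the top region.

We cut $W_a$ into one *piece* per touched zone. For the root, start with all of $W_a$. For another zone, start with the ordered list of passes through its region. In both cases, remove the passes through the children's regions, leaving *gaps* with known endpoints.

The piece carries the drop $a_G$ of its block $G$. By Property 3, it visits all items of that drop. The lengths of the pieces sum to the length of $W_a$.

For bookkeeping, round each parcel size up to a multiple of $\epsilon/\kappa$. Every route then has rounded load at most $1+2\epsilon$. The *label* of a nonroot piece records

* its zone,
* the ordered list of first and last vertices of its passes, and
* the total rounded load of the piece and its descendants.

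A nonroot piece *supplies* its label. Every piece *requests* the labels of its children, and it requests each label at most once.

A request can be filled by any piece with the requested label, whichever route it came from. We insert that piece's passes into the gaps in order, and the endpoints and loads agree.

The number of labels per zone is at most a constant $Q$ that depends only on $\epsilon$ and $w$, and not on $B$. We can therefore set
$$\gamma=\frac{\epsilon2^{-L}}{20JN},\qquad B_0=\Big\lceil\log_2\frac{96Q}{\gamma^2\epsilon^2}\Big\rceil.\tag{8}$$

### 5.2. Dispatching

The slots of block $G$ are the intervals $(m\ell_G,(m+1)\ell_G]$. Each slot lies within a single slot of any slower band. All random choices below are independent.

**Sampling.** Each block shifts its sequence of epochs by a number of slots chosen uniformly from $\{0,\dots,T_G/\ell_G-1\}$. For each epoch, it draws a plan $p$ with probability $y_{G,p}$. For each drop $b$ in that plan, it draws a route $a$ with $a_G=b$, with probability proportional to $Z_a$. It keeps only its own piece of $a$, and posts that piece at the start of the drop's slot.

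**Assembly.** Whenever slots end, process their bands from fastest to slowest, before any new pieces are posted. Within a band, first launch each root piece. Then launch each nonroot piece that is still unused.

To *launch* a piece, fill its requests recursively with posted, unused pieces. If a requested label is unavailable, close the corresponding gaps by shortest paths. If the launched piece is not a root, join both ends of each of its passes to the depot. Send one truck to the items served by the resulting closed walk, reducing any delivery that would overflow a tank.

**Restarts.** At time zero, and at the start of each epoch of a block, fill each of its tanks by a direct trip.

### 5.3. Feasibility

The labels ensure that each truck carries at most $1+2\epsilon$. Its tour costs no more than the assembled walk, because $H$ decreases no distance. Every posted piece is used exactly once, during its own slot.

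Fix an item $i$ in a block $G$ and a time $t$. Let $t_0<t$ be the last time its tank was full. The interval $(t_0,t)$ lies within one epoch. It contains $m$ consecutive whole slots, where $m\ell_G\ge t-t_0-2\ell_G$. None of their deliveries to $i$ was reduced, since that would have left the tank full.

By (P1) and (3), the inventory just before $t$ is at least
$$(1+3\epsilon)\overline S_i-\lambda_i(t-t_0)+(\lambda_im\ell_G-\overline S_i-u_i)\ \ge\ 3\epsilon\overline S_i-2\lambda_i\ell_G-u_i\ \ge\ 0 .$$
So the policy is feasible for every outcome of the sampling.

### 5.4. Cost

The random shifts and the constraints of $(\mathrm P_\omega)$ imply that block $G$ posts, in expectation, $Z_a\ell_G$ copies of its piece of $a$ in each slot. Hence the expected length of all pieces per unit time is $\sum_aZ_a\,\mathrm{length}(W_a)$. By (5) and (7), this is at most
$$\sum_aC(a)Z_a+4\delta NRF\ \le\ \sum_aC(a)Z_a+2\epsilon\Delta_R.\tag{9}$$

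Call an unfilled request, or the launch of a nonroot piece, a *mismatch*. Each mismatch adds length at most $10JR$.

**Lemma 6.** *The expected number of mismatches per unit time is at most $4\gamma NF$.*

*Proof.* Fix a label with zone $(\phi,X)$ and a slot of that band. Let $Y^+$ count the pieces posted in this slot that supply the label, and let $Y^-$ count those that request it.

By Property 2, each requesting piece has its own slot inside this one. By the order of assembly, all requests arrive before unused suppliers are launched. This label and slot therefore cause exactly $|Y^+-Y^-|$ mismatches.

Each route supplies the label as often as it requests it, and all its pieces are posted at the same expected rate. Thus $Y^+$ and $Y^-$ have the same mean $\mu$.

We claim that each has variance at most $2P\mu$. Blocks are independent, so it suffices to show that the contribution $Y_G$ of one block has variance at most $2P\,\mathbb EY_G$. An epoch contributes at most $P$ to $Y_G$. There are two cases.

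* If the slot is shorter than $T_G$, it meets at most two epochs. Then $0\le Y_G\le2P$, which gives the bound.
* Otherwise, its length is a multiple of $T_G$. It covers each position in an epoch equally often, so the conditional mean of $Y_G$ does not depend on the block's shift. Given the shift, the epochs are independent, so the variance is at most $P\,\mathbb EY_G$.

It follows that
$$\mathbb E|Y^+-Y^-|\le2\sqrt{2P\mu}\le\gamma\mu+2P/\gamma .$$

Divide by the slot length $\epsilon/\phi$ and sum over labels. By (7), the first terms sum to at most $2\gamma NF$. No label has the top region, so Lemma 3 and (8) bound the sum of the second terms by
$$\frac{2PQ}{\gamma\epsilon}\cdot48\cdot8^{-B}F=\frac{192\,NQ\,2^{-B}}{\gamma\epsilon^2}\,F\le2\gamma NF.\qquad\square$$

*Proof of Proposition 3.* By Lemma 6, (8), and (5), mismatches add at most $40\gamma JNRF\le\epsilon\Delta_R$ per unit time. By (3), restarts add at most $\epsilon\Delta_R$. Adding these to (9) and summing over rings gives at most $z_\omega+4\epsilon\Delta$.

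Divide time into periods equal in length to the longest epoch. Apart from the initial fill, the walk lengths and restart costs in successive periods form a bounded stationary sequence. By the ergodic theorem, its time average converges almost surely, and the limit has the mean just bounded. Rescaling the capacities completes the proof. □

## 6. Proof of Theorem 1

Solve the programs for all layouts. Use the price system of Proposition 2, and the policy of Proposition 3 for a layout that minimizes $z_\omega$. By (6), the expected cost rate is at most
$$(1+3\epsilon)\big((1+4\epsilon)\underline g+7\epsilon\Delta\big)\le\underline g+19\epsilon\Delta,$$
where we used $\underline g\le g^*\le\Delta$ and $\epsilon\le1/8$.

The normalization in §2.1 at most doubled $\Delta$. It therefore suffices to run the construction with $\epsilon$ at most $1/38$ of the desired accuracy.

There are constantly many programs, each of polynomial size. The policy stores one plan per block and does polynomial work at each slot boundary. Every epoch begins with a direct trip, so only boundedly many slots of the fastest band elapse between dispatches. This gives the stated running times. □

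## 7. Solution to Example 1

Price the near customers at $1/4+1/2$ per unit and the far customers at $1/4+1/3$. The terms $1/4$ collect at most 5 per truck, which is the cost of the shared road. The other terms collect at most the cost of each spur visited. These prices are thus feasible for (D), with value $4m/3$.

They are also optimal. Use trucks that deliver $(2,3)$ to each of four spurs, visiting every spur at rate $1/3$. Add trucks that deliver $(2,0)$ to each of ten spurs, visiting every spur at rate $1/6$. These rates balance consumption and cost $13/12+1/4=4/3$ per spur, so weak duality applies.

Now make each spur a block. Let it pay $1/4$ per unit delivered, plus a fixed charge of 2 if the far customer is served, or 1 if only the near customer is served. Condition (B1) holds as before.

Consecutive deliveries to the far customer are at most 3 time units apart. If they are more than 2 apart, the near customer needs a separate delivery between them. The fixed charges therefore accrue at rate at least 1, and (B2) holds with $g_G=3/2$.

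Delivering $(2,2)$ to every spur every two time units, with five spurs per truck, attains this rate. Hence $g^*=3m/2$, and blocks of order two certify it exactly.

## 8. General Metrics

*Proof of Theorem 2.* Consider three-dimensional matching with $3q$ elements, each lying in a bounded number of triples. Petrank (1994) proves that, for some $\eta>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from those with at most $(1-\eta)q$.

Build a graph with one vertex per element and a nine-vertex gadget per triple. The gadget for $\{x,y,z\}$ contains a path $a_xa_ya_z$. For each $e\in\{x,y,z\}$, it also contains a vertex $b_e$ adjacent to $a_e$, to the element $e$, and to a new leaf. The graph has $n=O(q)$ vertices.

Consider a packing of disjoint three-vertex paths. If it covers a whole gadget, each $b_e$ is the center of a path joining its leaf to $e$ or to $a_e$. Any remaining $a$-vertex must lie on the path $a_xa_ya_z$. So the gadget takes all three of its elements or none.

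A perfect matching thus gives a perfect packing. Conversely, a packing that misses $U$ vertices gives disjoint triples that miss at most $4U$ elements.

Make each vertex an item with $\overline S_i=\lambda_i=1$, and set $\overline D=3$. Place the depot at distance 1 from all items. Adjacent items are at distance 1, and other pairs are at distance 2. A perfect packing gives $g^*\le4n/3$.

Fix a small $\theta<1/5$, and suppose that a schedule has cost rate below $(4/3+\theta^2)n$. Each nonempty dispatch has nonnegative reduced cost $C(d)-\frac43\sum_id_i$. Call it *tight* if this is below $\theta$. A tight dispatch serves exactly three items, which span a path, and gives each more than $1-\theta$.

Total reduced cost accrues at rate below $\theta^2n$, so the other dispatches occur at rate at most $\theta n$. Tight dispatches must then occur at rate at least $(1-3\theta)n/3$.

Two tight dispatches sharing an item are more than $1-2\theta$ apart in time. Some interval of length $1-2\theta$ therefore contains at least $(1-5\theta)n/3$ tight dispatches, and their paths are disjoint. This yields disjoint triples missing at most $20\theta n$ elements.

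For a sufficiently small constant $\theta$, these are more than $(1-\eta)q$ triples. The two cases of the matching problem thus give values of $g^*$ that differ by a constant factor. □
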